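# Estimating the Distribution of Random Parameters in Sampled Parabolic Systems: An Energy Proof of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Sirlanci, Luczak and Rosen that Galerkin least squares estimates of the distribution of random parameters in a sampled parabolic system exist and converge along a subsequence. The forms are uniformly bounded and coercive but need not be symmetric. The input and output operators may be unbounded on the state space. The densities are uniformly bounded and depend continuously on a parameter in a compact set. The Galerkin spaces are assumed to approximate the energy space and the initial output, and to have bases that depend continuously on the parameter. These conditions on the spaces make explicit what the original argument uses; its printed condition is shown to be insufficient. The proof consists of one energy estimate, applied twice, and an identity that expresses each sampled state as a time average. It uses no resolvents, analytic semigroups or Trotter–Kato theorem.

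*Keywords:* Random parameters, Distribution estimation, Abstract parabolic systems, Galerkin approximation, Energy estimates.

## 1. Introduction

A transdermal biosensor measures alcohol that has diffused from the blood through the skin. The coefficients of this process vary between people and between drinking episodes, so it is natural to treat them as random and to fit their distribution to pooled data. The model is a parabolic equation with input and output on the boundary, and it has to be discretized before it can be fit. One then needs to know that the computed estimates approach a solution of the original estimation problem.

Sirlanci, Luczak and Rosen address this question in [11, Theorem 5.3]. Their argument begins with the generation of analytic semigroups on the three spaces of a Gelfand triple. They prove a Trotter–Kato theorem for varying state spaces and verify its hypothesis by a long estimate comparing resolvents for two different densities. They then pass, without a detailed proof, to the stronger norm that the unbounded output requires. The companion paper [10] and the later nonparametric study [2] also rely on the Trotter–Kato theorem, and I know of no proof that takes another route.

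The proof given here replaces these steps with two observations. First, the exact state does not depend on the density, which only weights the norm in which it is approximated. Exact and approximate states can therefore always be compared at the *same* density, where the ordinary energy estimate suffices. Second, that estimate controls the stronger norm only on average over time, but each sampled state is itself a time average. If $\dot x=Ax+g$ with $g$ constant, then

$$
x(\tau)=\frac1\tau\int_0^\tau (x+w)\,dt,\qquad\text{where}\quad \dot w=Aw+(Ax+g),\quad w(0)=0 .
$$

Since $w$ solves an equation of the same type, a second use of the estimate gives convergence at the sampling times.

The ingredients come from three sources. 1) The Bochner space formulation, and its agreement with the solutions for individual parameter values, are due to Gittelson, Andreev and Schwab [7]. The compactness argument for minimizers is the usual one, as in [3, 11]. 2) Comparison of a Galerkin solution with a polynomial in time is a textbook way to prove strong convergence in a fixed space [12, Chapter 23]. For other approaches in a fixed space, see [4, 5, 6]. 3) The function $w$ equals $t\dot x$. Such time weights are familiar from the smoothing estimates of Luskin and Rannacher [9] and from Angenent's time scaling argument [1]. The contribution here is to combine these devices into a complete elementary proof.

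Section 2 records the compactness argument. Section 3 proves the estimate and the identity for a deterministic system, and Section 4 introduces the random parameters. Section 5 proves the theorem and compares its hypotheses with those of [11]. Section 6 gives examples, and Section 7 concludes.

## 2. Approximation of Estimation Problems

**Lemma 2.1.** *Let $\Xi$ be a compact metric space and let $J,J^N:\Xi\to\mathbb R$. Suppose that*

**A.** *each $J^N$ is continuous, and*

**B.** *$J^N(\rho^N)\to J(\rho)$ whenever $\rho^N\to\rho$ in $\Xi$.*

*Then each $J^N$ has a minimizer $\rho^{N*}$. Every sequence of such minimizers has a convergent subsequence, and every subsequential limit minimizes $J$.*

*Proof.* Minimizers and convergent subsequences exist by A and compactness. Condition B also holds along subsequences, as one sees by filling the gaps with the limit. If $\rho^{N_k*}\to\rho^*$, then for every $\rho\in\Xi$,

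$$
J(\rho^*)=\lim_k J^{N_k}(\rho^{N_k*})\le\lim_k J^{N_k}(\rho)=J(\rho).\qquad\square
$$

## 3. Abstract Parabolic Systems

Let $V\hookrightarrow H\hookrightarrow V^*$ be a Gelfand triple of real or complex Hilbert spaces, with $V^*$ the antidual in the complex case. Write $\|\cdot\|$, $|\cdot|$, $\|\cdot\|_*$ for the three norms and $(\cdot,\cdot)$ for the inner product of $H$. Let $a$ be a sesquilinear form on $V$ such that

$$
|a(v,w)|\le\alpha_0\|v\|\|w\|,\qquad \operatorname{Re}a(v,v)+\lambda_0|v|^2\ge\mu_0\|v\|^2, \tag{3.1}
$$

with $\mu_0>0$. Define $A:V\to V^*$ by $\langle Av,w\rangle=-a(v,w)$, and set

$$
W=W(0,T)=\{x\in L^2(0,T;V):\dot x\in L^2(0,T;V^*)\}.
$$

Two standard facts will be used; see [8, Chapter III], [5, Chapter XVIII] and [12, Chapter 23].

* $W$ embeds continuously in $C([0,T];H)$, and the polynomials in $t$ with coefficients in $V$ are dense in $W$.
* For $x_0\in H$ and $F\in L^2(0,T;V^*)$ there is exactly one $x\in W$ with

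$$
\dot x=Ax+F,\qquad x(0)=x_0 . \tag{3.2}
$$

The energy norm and the norm of $W$ are taken to be

$$
[x]=\max_{0\le t\le T}|x(t)|+\|x\|_{L^2(0,T;V)},\qquad \|x\|_W=[x]+\|\dot x\|_{L^2(0,T;V^*)} .
$$

### 3.1. The Energy Estimate

Let $U\subset V$ be a finite dimensional subspace, and let $P$ be the $H$-orthogonal projection onto it. The *Galerkin solution* with data $(x_0,G)$ is the solution $x^U\in H^1(0,T;U)$ of the linear ordinary differential equation

$$
(\dot x^U,v)+a(x^U,v)=\langle G,v\rangle\quad(v\in U),\qquad x^U(0)=Px_0 . \tag{3.3}
$$

This is (3.2) for the triple in which both $V$ and $H$ are replaced by $U$.

**Lemma 3.1.** *Let $x$ solve (3.2), and let $x^U$ solve (3.3) with $G\in L^2(0,T;V^*)$. For every polynomial $\phi$ with coefficients in $U$,*

$$
[x-x^U]\le K\big(\|x-\phi\|_W+\|F-G\|_{L^2(0,T;V^*)}\big),
$$

*where $K$ depends only on $\alpha_0,\lambda_0,\mu_0$ and $T$.*

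*Proof.* The function $e=x^U-\phi$ is the Galerkin solution with data $(x_0-\phi(0),R)$, where

$$
R=G-F+(\dot x-\dot\phi)-A(x-\phi).
$$

Testing with $v=e$ and using (3.1) and Young's inequality gives

$$
\frac{d}{dt}|e|^2+\mu_0\|e\|^2\le 2\lambda_0|e|^2+\mu_0^{-1}\|R\|_*^2 .
$$

By Gronwall's inequality, $[e]\le K'\big(|x_0-\phi(0)|+\|R\|_{L^2(0,T;V^*)}\big)$ with $K'=K'(\lambda_0,\mu_0,T)$. Now use $\|A\|\le\alpha_0$ and $[x-x^U]\le[x-\phi]+[e]$. $\square$

### 3.2. Sampled States as Time Averages

**Lemma 3.2.** *Let $g\in V^*$, and let $x,w\in W(0,\tau)$ satisfy*

$$
\dot x=Ax+g,\qquad \dot w=Aw+(Ax+g),\qquad w(0)=0 .
$$

*Then*

$$
x(\tau)=\frac1\tau\int_0^\tau(x+w)\,dt\in V . \tag{3.4}
$$

*The same identity holds when $x$ and $w$ are Galerkin solutions of these equations in a subspace $U$.*

*Proof.* Put $d(t)=tx(t)-\int_0^t(x+w)\,ds$. Then $d\in W$, $d(0)=0$, and

$$
Ad=t(\dot x-g)-\int_0^t(\dot w-g)\,ds=t\dot x-w=\dot d .
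$$

Uniqueness in (3.2) gives $d=0$. For the last assertion, apply this to the triple formed by $U$. $\square$

## 4. Systems with Random Parameters

Let $\bar Q\subset\mathbb R^p$ be a compact box, and let $\Xi$ be a compact set of parameters. For $\rho\in\Xi$, let $f_\rho$ be a probability density on $\bar Q$. In [11], $\rho=(\vec a,\vec b,\vec\theta)$, and $f_\rho$ is a density on $Q(\rho)=\prod_i[a_i,b_i]\subset\bar Q$, extended by zero. For $q\in\bar Q$, let $a(q;\cdot,\cdot)$ be a sesquilinear form on $V$. Let $B(q):\mathbb R^\mu\to V^*$ and $C(q):V\to\mathbb R^\nu$ (or $\mathbb C^\nu$) be linear operators, bounded uniformly in $q$. The assumptions are as follows.

* **(i) Boundedness.** The first inequality in (3.1) holds with $\alpha_0$ independent of $q$.
* **(ii) Coercivity.** The second holds with $\lambda_0$ and $\mu_0$ independent of $q$.
* **(iii) Measurability.** For fixed $u,v,w$, the functions $a(q;v,w)$, $\langle B(q)u,v\rangle$ and $C(q)v$ are Lebesgue measurable in $q$.
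* **(iv) Bounded densities.** There is a $\delta$ such that $f_\rho\le\delta$ a.e. for every $\rho\in\Xi$.

Call the family of densities *continuous* if $\rho_k\to\rho$ implies $f_{\rho_k}\to f_\rho$ a.e. on $\{f_\rho>0\}$.

Let $\mathcal V_\rho=L^2(\bar Q,f_\rho\,dq;V)$ and $\mathcal H_\rho=L^2(\bar Q,f_\rho\,dq;H)$, with norms $\|\cdot\|_\rho$ and $|\cdot|_\rho$. On the triple $\mathcal V_\rho\hookrightarrow\mathcal H_\rho\hookrightarrow\mathcal V_\rho^*$ define

$$
\begin{aligned}
\langle\mathcal A_\rho w,v\rangle&=-\int_{\bar Q} a(q;w(q),v(q))f_\rho(q)\,dq,\\
\langle\mathcal B_\rho u,v\rangle&=\int_{\bar Q}\langle B(q)u,v(q)\rangle f_\rho(q)\,dq,\qquad
\mathcal C_\rho v=\int_{\bar Q} C(q)v(q)f_\rho(q)\,dq .
\end{aligned}
$$

The averaged form satisfies (3.1) with the same constants, so Section 3 applies with $K$ independent of $\rho$. The norms of $\mathcal C_\rho$ and of the embeddings are also bounded independently of $\rho$. Write $\mathcal W_\rho$ for the space $W$ of this triple. Symbols without a subscript, such as $\mathcal V,\mathcal H,\mathcal W,\mathcal A,\mathcal B$, denote the *unweighted* objects, defined with $1$ in place of $f_\rho$.

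Regard elements of $\mathcal V$ and $\mathcal H$ as elements of $\mathcal V_\rho$ and $\mathcal H_\rho$. Regard $F\in\mathcal V^*$ as the functional $v\mapsto\langle F,f_\rho v\rangle$ on $\mathcal V_\rho$.

**Lemma 4.1.** *Assume (i)–(iv).*

*(a) Every $z\in\mathcal W$ satisfies $\|z\|_{\mathcal W_\rho}\le\sqrt\delta\,\|z\|_{\mathcal W}$. The identifications above take $\mathcal Az$ to $\mathcal A_\rho z$ and $\mathcal Bu$ to $\mathcal B_\rho u$. In particular, a solution of $\dot z=\mathcal Az+F$ solves $\dot z=\mathcal A_\rho z+F$ for every $\rho$.*

*(b) If the family of densities is continuous, then $(h,\rho)\mapsto\int hf_\rho\,dq$ is continuous on $L^1(\bar Q)\times\Xi$.*

*Proof.* (a) The three identification maps have norm at most $\sqrt\delta$. For the third, this follows from $\|f_\rho v\|_{\mathcal V}^2\le\delta\|v\|_\rho^2$. Moving the real scalar $f_\rho(q)$ out of the second argument of each inner product, form or pairing shows that these maps commute with the embeddings and act on $\mathcal Az$ and $\mathcal Bu$ as stated.

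(b) If $\rho_k\to\rho$, then $\int|f_{\rho_k}-f_\rho|=2\int(f_\rho-f_{\rho_k})^+\to0$ by dominated convergence (Scheffé's argument). This gives continuity in $\rho$ for bounded $h$. The assertion follows because bounded functions are dense in $L^1$ and $|\int hf_\rho|\le\delta\|h\|_{L^1}$. $\square$

## 5. Approximation and Convergence

### 5.1. The Exact and Approximating Estimation Problems

Fix a sampling time $\tau>0$. Each experiment $i=1,\dots,m$ has an initial state $x_{i,0}\in\mathcal V$, an input $u_i$ that is constant on every interval $[j\tau,(j+1)\tau)$, and observations $\tilde y_{i,j}$ for $0\le j\le n_i$. Its state solves

$$
\dot x_i=\mathcal A_\rho x_i+\mathcal B_\rho u_i,\qquad x_i(0)=x_{i,0}. \tag{5.1}
$$

By Lemma 4.1(a) and uniqueness, $x_i$ is the solution of the unweighted equation, whatever $\rho$ may be. By Lemma 3.2, $x_i(j\tau)\in\mathcal V$.

Let $\mathcal U^N(\rho)\subset\mathcal V_\rho$ be finite dimensional subspaces, with $\mathcal H_\rho$-orthogonal projections $P^N_\rho$. Let $x_i^N(\cdot\,;\rho)$ be the Galerkin solution of (5.1) in $\mathcal U^N(\rho)$. The exact and approximating problems are to minimize over $\Xi$ the functions

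$$
J(\rho)=\sum_{i=1}^m\sum_{j=0}^{n_i}\big|\mathcal C_\rho x_i(j\tau)-\tilde y_{i,j}\big|^2,\qquad
J^N(\rho)=\sum_{i=1}^m\sum_{j=0}^{n_i}\big|\mathcal C_\rho x_i^N(j\tau;\rho)-\tilde y_{i,j}\big|^2 .
$$

These are the problems of [11, Section 5.1], whose discrete time recursions are obtained by sampling (5.1) and its Galerkin equation.

Along a sequence $\{\rho^N\}$, abbreviate the subscript $\rho^N$ to $N$ and write $P^N=P^N_{\rho^N}$. The assumptions on the subspaces are as follows.

* **(v) Approximation.** Along every convergent sequence $\{\rho^N\}$ in $\Xi$,

$$
\inf_{v\in\mathcal U^N(\rho^N)}\|w-v\|_N\to0\quad\text{for every }w\in\mathcal V, \tag{5.2}
$$

$$
\mathcal C_N(P^Nx_{i,0}-x_{i,0})\to0\quad\text{for }i=1,\dots,m. \tag{5.3}
$$

* **(vi) Continuous bases.** For each $N$ there are finitely many continuous maps $\xi_r:\Xi\to\mathcal V$ whose values at $\rho$ form a basis of $\mathcal U^N(\rho)$.

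**Comparison with the hypotheses of [11].** The reference density on $\bar Q$ in [11] lies between two positive constants. Its reference spaces are therefore $\mathcal V$ and $\mathcal H$ with equivalent norms, and its assumptions imply (i)–(iv). Two points concerning the subspaces need comment.

First, Assumption (v) of [11], as printed, asks for $u^N\in\mathcal U^N$ with $\|u^N-P^Nw\|_N\to0$. Any subspaces satisfy this, with $u^N=P^Nw$, and on that literal reading the theorem is false (Example 6.2). The proof of [11, Theorem 5.2] also takes the assumption to give $\|u^N-w\|_N\to0$. As used, it thus says that

$$
\|P^Nw-w\|_N\to0\quad\text{for every }w\in\mathcal V. \tag{5.4}
$$

This implies both (5.2) and (5.3).

Second, [11] obtains existence from its Theorem 2.1, in which continuity of $J^N$ is a hypothesis, and specifies the dependence of the subspaces on $\rho$ only in its examples. Condition (vi) covers any fixed basis as well as the moving bases of those examples. It is used below only to prove that $J^N$ is continuous. Some such condition is needed for existence (Example 6.3).

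### 5.2. Convergence of the States

**Theorem 5.1.** *Assume (i)–(iv), and let $\{\rho^N\}\subset\Xi$ be any sequence along which (5.2) holds. Let $x_0\in\mathcal H$, and let $u$ be constant on each sampling interval. Let $x$ solve $\dot x=\mathcal Ax+\mathcal Bu$, $x(0)=x_0$, and let $x^N$ be the Galerkin solution in $\mathcal U^N(\rho^N)$ with data $(x_0,\mathcal B_Nu)$. Then $[x^N-x]_N\to0$ on every interval $[0,T]$, and*

$$
\|x^N(j\tau)-x(j\tau)\|_N\to0\qquad\text{for every }j\ge1 .
$$

*Proof.* Let $z\in\mathcal W$ solve the unweighted equation with data $(z_0,F)$. Let $z^N$ be the Galerkin solution in $\mathcal U^N(\rho^N)$ with data $(z_0,F^N)$. I claim that

$$
\|F^N-F\|_{L^2(0,T;\mathcal V_N^*)}\to0\quad\Longrightarrow\quad[z^N-z]_N\to0 . \tag{5.5}
$$

Given $\varepsilon>0$, choose a polynomial $\phi=\sum_{l=0}^Lt^lv_l$ with $v_l\in\mathcal V$ and $\|z-\phi\|_{\mathcal W}<\varepsilon$. By (5.2) there are $v_l^N\in\mathcal U^N(\rho^N)$ with $\|v_l^N-v_l\|_N\to0$. Then $\phi^N=\sum_lt^lv_l^N$ satisfies $\|\phi^N-\phi\|_{\mathcal W_N}\to0$. By Lemma 4.1(a), $z$ also solves the equation with weight $f_{\rho^N}$, so Lemma 3.1 gives

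$$
\limsup_N\,[z^N-z]_N\le K\limsup_N\|z-\phi^N\|_{\mathcal W_N}\le K\sqrt\delta\,\varepsilon .
$$

This proves (5.5). Taking $F^N=F=\mathcal Bu$ gives $[x^N-x]_N\to0$.

Now work on $I=[(j-1)\tau,j\tau]$, where $u$ is constant a.e. Let $w$ be the unweighted solution and $w^N$ the Galerkin solution that vanish at $(j-1)\tau$ and have the respective sources

$$
F=\mathcal Ax+\mathcal Bu,\qquad F^N=\mathcal A_Nx^N+\mathcal B_Nu .
$$

Then $\|F^N-F\|_{L^2(I;\mathcal V_N^*)}\le\alpha_0\|x^N-x\|_{L^2(I;\mathcal V_N)}\to0$. Hence (5.5) gives $[w^N-w]_N\to0$ on $I$. Apply Lemma 3.2 to $(x,w)$ and to $(x^N,w^N)$, subtract, and use the Cauchy–Schwarz inequality:

$$
\|x^N(j\tau)-x(j\tau)\|_N\le\tau^{-1/2}\Big(\|x^N-x\|_{L^2(I;\mathcal V_N)}+\|w^N-w\|_{L^2(I;\mathcal V_N)}\Big)\to0 .\qquad\square
$$

### 5.3. Convergence of the Estimates

The following is [11, Theorem 5.3], with the hypotheses on the subspaces made explicit as in Section 5.1.

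**Theorem 5.2.** *Assume (i)–(vi), with $\Xi$ compact and the family of densities continuous. Then each $J^N$ has a minimizer $\rho^{N*}\in\Xi$. Every sequence of such minimizers has a convergent subsequence, and every subsequential limit minimizes $J$ over $\Xi$.*

*Proof.* It suffices to check the two conditions of Lemma 2.1.

**A.** In the basis $\{\xi_r(\rho)\}$, the Galerkin system for experiment $i$ and its output read

$$
M(\rho)\dot X+S(\rho)X=D(\rho)u_i,\qquad M(\rho)X(0)=b(\rho),\qquad y=E(\rho)X .
$$

Each entry of $M,S,D,b,E$ has the form $\int h_\rho f_\rho\,dq$. Here $h_\rho$ is, respectively, $(\xi_s,\xi_r)_H$, $a(q;\xi_s,\xi_r)$, a component of $\langle B(q)\,\cdot\,,\xi_r\rangle$, $(x_{i,0},\xi_r)_H$, or a component of $C(q)\xi_s$. By (vi), $\rho\mapsto h_\rho$ is continuous into $L^1(\bar Q)$, so the entries are continuous by Lemma 4.1(b). The Gram matrix $M(\rho)$ is invertible. Hence $y(j\tau)$, and with it $J^N$, is continuous in $\rho$.

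**B.** Let $\rho^N\to\rho$, and write

$$
\mathcal C_Nx_i^N(j\tau;\rho^N)-\mathcal C_\rho x_i(j\tau)
=\mathcal C_N\big(x_i^N(j\tau;\rho^N)-x_i(j\tau)\big)+(\mathcal C_N-\mathcal C_\rho)x_i(j\tau).
$$

For $j\ge1$, the first term tends to zero by Theorem 5.1 and the uniform bound on $\mathcal C_N$. For $j=0$, it does so by (5.3). The second term tends to zero by Lemma 4.1(b), applied to the integrable function $q\mapsto C(q)x_i(j\tau)(q)$. There are finitely many pairs $(i,j)$, so $J^N(\rho^N)\to J(\rho)$. $\square$

**Remark.** Theorem 5.1 also yields the intermediate convergence results of [11]. Taking $u=0$ and applying the contraction $P^N$ gives

$$
\max_{0\le t\le T}|x^N(t)-P^Nx(t)|_N\to0,
$$

which is the semigroup convergence in [11, Theorem 5.2]. Under (5.4) one also gets $\|x^N(j\tau)-P^Nx(j\tau)\|_N\to0$, the state convergence in [11, Corollary 5.1].

## 6. Examples

### 6.1. Example 6.1; Tensor Product Schemes

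The schemes of [11, Section 6] use $\mathcal U^N(\rho)=S^N(\rho)\otimes V^N$. The space $S^N(\rho)$ consists of the step functions on a uniform grid of $Q(\rho)$, with the number of cells in each direction independent of $\rho$ and tending to infinity. The spaces $V^N$ consist of linear splines, and $\operatorname{dist}_V(\psi,V^N)\to0$ for every $\psi\in V$.

The cell indicators depend continuously on $\rho$ in $L^2(\bar Q)$. They are linearly independent in the weighted space because $f_\rho>0$ on $Q(\rho)$. Thus (vi) holds.

For $w(q)=\varphi(q)\psi$ with $\varphi\in C(\bar Q)$ and $\psi\in V$, condition (5.2) follows from the uniform continuity of $\varphi$. Such functions span a dense subspace of $\mathcal V$, and $\|\cdot\|_\rho\le\sqrt\delta\,\|\cdot\|_{\mathcal V}$, so (5.2) holds for every $w$. The initial states in these schemes are zero, which gives (5.3).

### 6.2. Examples 6.2 and 6.3; The Hypotheses on the Subspaces

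Take real spaces $H=\ell^2$ and $V=\{v:\sum_{k\ge1}k^2v_k^2<\infty\}$, with unit vectors $e_k$. Let $a$ be the inner product of $V$, and let $B=0$. On $\bar Q=[0,1]$ put

$$
C(q)v=q\,c(v),\qquad c(v)=\sum_kv_k,\qquad f_\theta(q)=1+\theta\big(q-\tfrac12\big),\quad\theta\in\Xi=[-1,1].
$$

Then $c\in V^*$, $\frac12\le f_\theta\le\frac32$, and $f_\theta$ has mean $\kappa(\theta)=\frac12+\frac\theta{12}$. Let $\mathcal U^N=S^N\otimes V^N$, where $S^N$ consists of the step functions on $N$ equal cells and $V^N$ is specified below.

Take one experiment, with $j=0,1$ and an initial state $x_0$ that is independent of $q$ and has $c(x_0)=1$. The exact and Galerkin states are then independent of $q$ and $\theta$. Their output vectors have the form $\kappa(\theta)\eta$ and $\kappa(\theta)\eta^N$, with $\eta,\eta^N\in\mathbb R^2$ and $\eta_0=1$. Choose the data $\tilde y=\kappa(1)\eta$, so that $\theta=1$ is the only minimizer of $J$.

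**Example 6.2.** Let $x_0=(2^{-k})_{k\ge1}$ and $V^N=\operatorname{span}\{e_1,\dots,e_N,h_N\}$, where

$$
h_N=e_{N+1}+4^{-N}\sum_{k=1}^{16^N}e_{N+1+k}.
$$

Conditions (i)–(iv), (5.2) and (vi) hold, as do the printed assumptions of [11]. The vector $h_N$ is orthogonal to $e_1,\dots,e_N$, and

$$
|h_N|^2=2,\qquad (x_0,h_N)\ge2^{-N-1},\qquad c(h_N)\ge4^N .
$$

Therefore $\eta_0^N=c(P^Nx_0)\ge2^{N-2}$. As a function of $\kappa$, the quadratic $|\kappa\eta^N-\tilde y|^2$ has its vertex at $\eta^N\cdot\tilde y/|\eta^N|^2$, which tends to zero. Since $\kappa(\theta)\ge5/12$, the only minimizer of $J^N$ for large $N$ is $\theta=-1$. Thus (5.3) cannot be omitted, and the printed assumptions of [11] do not suffice.

**Example 6.3.** Let $x_0=e_1$ and $V^N=\operatorname{span}\{e_1,\dots,e_N\}$, so that $J^N=J$. Now replace the single space with $N=1$ and $\theta=1$ by $\{0\}$. Conditions (i)–(v) still hold, but $J^1$ is everywhere positive and has infimum zero. Thus existence can fail without (vi).

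## 7. Concluding Remarks

The proof uses no symmetry of the forms, no compactness of $V\hookrightarrow H$, no nesting of the subspaces, and no positive lower bound on the densities. The zero-order hold enters only through Lemma 3.2.

The setting is the standing one of [11], in which $B(q)$ maps into $V^*$. Input operators with values in a larger space, as may occur for Dirichlet boundary input, are not treated here. Neither is the statistical consistency of the exact estimator, which is a separate result [11, Theorem 5.4].
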